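\documentclass[preprint, authoryear]{elsarticle}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\begin{document}

\begin{frontmatter}

\title{Stochastic monotonicity and idempotent copulas: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Siburg and Strothmann showed that a $2$-copula is stochastically monotone and idempotent under the Markov product exactly when it is an ordinal sum of the independence copula $\Pi$.
We give a short, self-contained proof, based on a single integral whose integrand does not change sign.
It treats increasing and decreasing dependence at once, and it uses neither Markov operators, nor the symmetry of idempotent copulas, nor a decomposition theorem for ordinal sums.
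The same integral also yields a short proof of their order characterization of stochastic monotonicity and identifies the limit of the Markov powers of a stochastically increasing copula.
\end{abstract}

\end{frontmatter}

\section{Introduction}

One way to express that a random variable $Y$ tends to grow with another random variable $X$ is to require that
\begin{equation*}
	x \mapsto \mathbb{P}(Y \leq y \mid X = x)
\end{equation*}
be decreasing for every $y$.
Then $Y$ is said to be \emph{stochastically increasing} in $X$, and the opposite monotonicity defines stochastically decreasing dependence.
For continuous margins, these two forms of stochastic monotonicity say that the sections $C(\cdot, v)$ of the copula $C$ of $(X,Y)$ are all concave or all convex; see \cite{Nelsen.2006}.

\cite{Siburg.2021} studied this property in connection with the Markov product $*$ of \cite{Darsow.1992}, which describes the composition of two steps of a Markov chain.
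Their main result, Theorem~5.1 of that paper, states that the stochastically monotone solutions of $C * C = C$ are precisely the ordinal sums of $\Pi$.
The substance of this result is that there are no further solutions.
For the idempotency of these ordinal sums and the associated Markov chains see also \cite{Lageras.2010}, and for a related classification among lower semilinear copulas see \cite{Maislinger.2024}.

The original proof has several stages.
Stochastically decreasing copulas are treated separately, through a closure property obtained from Markov operators.
In the increasing case, the symmetry of idempotent copulas \citep{Darsow.2010} provides concavity in the second variable as well.
A change of variables then leads to a functional equation for a one-sided partial derivative, and a covering argument gives $C = \Pi$ if $C(u,u) < u$ on $(0,1)$.
The general case is reduced to this one by the ordinal sum decomposition of \cite{Mesiar.2010} and a theorem of \cite{Albanese.2016} on idempotent ordinal sums.
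We know of no later proof that takes a different route.

The purpose of this note is to prove the theorem directly from the definitions.
Lemma~\ref{lem:key} writes $C(u,v) - (C*C)(u,v)$ as the integral of a function of constant sign.
If this integral vanishes and $C(u,u) < u$, then $C(\cdot,v)$ is affine near $u$.
If instead $C(u,u) = u$, then $C(u,v) = \min(u,v)$.
So each section of $C$ is a linear interpolation of $\min(\cdot, v)$, which is the formula for an ordinal sum of $\Pi$.
This is Theorem~\ref{thm:main}.
As by-products, Theorem~\ref{thm:order} recovers the characterization of stochastically increasing copulas by the inequalities $D * C \leq C$, and Proposition~\ref{prop:powers} reads off the limit of their Markov powers from the diagonal.

The closest earlier argument known to us is the proof of Proposition~2.2 in \cite{Rockel.2025}.
It uses Stieltjes integration by parts to settle the equality case of $(C^\top * C)(v,v) \leq C(v,v)$ for stochastically increasing $C$, and it likewise finds that $\partial_1 C(\cdot,v)$ is constant on certain intervals.
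This corresponds to $D = C^\top$ and $u = v$ in identity \eqref{eq:key} below.
The class obtained there is strictly larger than that of the ordinal sums of $\Pi$, and the classification of idempotents is quoted there rather than reproved.
What makes the present proof short is that $u$ varies independently of $v$, so that all sections turn out to be affine on the \emph{same} intervals.
Subtracting a constant to give an integrand a fixed sign is the classical device behind the Neyman--Pearson lemma and the bathtub principle; for the latter see Theorem~1.14 in \cite{Lieb.2001}.
From \cite{Siburg.2021} we retain the distinction between $C(u,u) = u$ and $C(u,u) < u$, and the passage from a locally constant derivative to a constant one.

Section~\ref{sec:notation} fixes the notation.
Section~\ref{sec:product} contains the key lemma and the order characterization, and Section~\ref{sec:idempotents} the main theorem and the result on powers.

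\section{Notation and preliminaries} \label{sec:notation}

By a \emph{copula} we mean the joint distribution function, restricted to $[0,1]^2$, of two random variables that are uniform on $[0,1]$.
We write $\Pi(u,v) = uv$, $C^+(u,v) = \min(u,v)$ and $C^\top(u,v) = C(v,u)$.
The words increasing and decreasing are used in the weak sense.
Every copula satisfies $C \leq C^+$, and its sections are increasing and $1$-Lipschitz.
In particular, each section is the integral of its derivative, which exists almost everywhere and lies in $[0,1]$.

\begin{definition}
For copulas $D$ and $C$, the Markov product $D * C$ is the copula given by
\begin{equation*}
	(D * C)(u,v) = \int_0^1 \partial_2 D(u,t)\, \partial_1 C(t,v) \dd t ~.
\end{equation*}
We call $C$ idempotent if $C * C = C$.
\end{definition}

\begin{definition}
A copula $C$ is stochastically increasing (decreasing) in the first component if, for every $v \in [0,1]$, the derivative $\partial_1 C(\cdot,v)$ agrees almost everywhere with a decreasing (increasing) function $h_v \colon (0,1) \to [0,1]$.
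Equivalently, every section $C(\cdot,v)$ is concave (convex).
The same properties of $C^\top$ define these notions in the second component.
We call $C$ stochastically monotone if it has at least one of the four properties.
\end{definition}

It is convenient to index ordinal sums by closed sets.
Let $F \subseteq [0,1]$ be closed with $0, 1 \in F$.
The connected components of $[0,1] \setminus F$ are open intervals with endpoints in $F$, which we call the \emph{gaps} of $F$.
Every countable family of disjoint open subintervals of $(0,1)$, including the empty family, is the family of gaps of exactly one such set.

\begin{definition}
The ordinal sum of $\Pi$ with respect to the gaps of $F$ is the symmetric copula
\begin{equation*}
	\Pi_F(u,v) =
	\begin{cases}
		a + \dfrac{(u-a)(v-a)}{b-a} & \text{if $u$ and $v$ lie in the same gap $(a,b)$,} \\[1ex]
		\min(u,v) & \text{otherwise.}
	\end{cases}
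\end{equation*}
\end{definition}

If $(a,b)$ is a gap and $u = (1-\theta) a + \theta b$ with $\theta \in [0,1]$, then
\begin{equation} \label{eq:interpolation}
	\Pi_F(u,v) = (1-\theta) \min(a,v) + \theta \min(b,v) \qquad \text{for all } v \in [0,1] ~.
\end{equation}
Indeed, both sides equal $v$ for $v \leq a$, equal $a + \theta(v-a)$ for $a < v < b$, and equal $u$ for $v \geq b$.
Thus \emph{$\Pi_F(\cdot,v)$ is the unique function that agrees with $\min(\cdot,v)$ on $F$ and is affine on the closure of each gap.}

Finally, every copula $C$ determines the closed set
\begin{equation*}
	F_C = \{ u \in [0,1] \mid C(u,u) = u \} ~,
\end{equation*}
which contains $0$ and $1$. We have
\begin{equation} \label{eq:fixed}
	C(u,v) = \min(u,v) \qquad \text{for all } u \in F_C \text{ and } v \in [0,1] ~.
\end{equation}
This follows from $C \leq C^+$, since $C(u,v) \geq C(u,u) = u$ for $v \geq u$ and $C(u,v) \geq C(u,u) - (u-v) = v$ for $v \leq u$.

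\section{The Markov product with a stochastically monotone factor} \label{sec:product}

The following lemma is the only analytic step needed for the main theorem.

\begin{lemma} \label{lem:key}
Let $C$ be a copula that is stochastically increasing or decreasing in the first component, and let $D$ be a copula with $D * C = C$.
Then every section $C(\cdot,v)$ is affine on the closure of each gap of $F_D$.
\end{lemma}

\begin{proof}
Fix $v$ and write $h = h_v$.
For $u \in (0,1)$, put $w(t) = \ind{[0,u]}(t) - \partial_2 D(u,t)$.
Almost everywhere, we have $w \geq 0$ on $(0,u)$ and $w \leq 0$ on $(u,1)$. Moreover,
\begin{equation} \label{eq:mass}
	\int_0^u w(t) \dd t = u - D(u,u) = - \int_u^1 w(t) \dd t ~.
\end{equation}
In particular, $w$ has integral zero, so that
\begin{equation} \label{eq:key}
	C(u,v) - (D*C)(u,v) = \int_0^1 w(t)\, h(t) \dd t = \int_0^1 w(t) \bigl( h(t) - h(u) \bigr) \dd t ~.
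\end{equation}
The last integrand is almost everywhere nonnegative if $h$ is decreasing, and almost everywhere nonpositive if $h$ is increasing.

Since $D * C = C$, this integrand vanishes almost everywhere.
Now let $u$ lie in a gap of $F_D$, that is, $D(u,u) < u$.
By \eqref{eq:mass}, $w$ is nonzero on a set of positive measure on each side of $u$.
Hence there are $s < u < t$ with $h(s) = h(u) = h(t)$, and the monotone function $h$ is constant on $[s,t]$.
So $h$ is locally constant, and therefore constant, on each gap.
Integrating $h$ proves the claim.
\end{proof}

Identity \eqref{eq:key} and the sign of its integrand were obtained without the assumption $D * C = C$.
They also give Theorem~4.2 of \cite{Siburg.2021}, whose original proof uses Hardy's lemma, a rearrangement theorem of \cite{Ryff.1970} and the Hardy--Littlewood inequality.
This result is not needed for Theorem~\ref{thm:main}.

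\begin{theorem}[Siburg and Strothmann] \label{thm:order}
For a copula $C$, the inequality $D * C \leq C$ (respectively, $D * C \geq C$) holds for all copulas $D$ if and only if $C$ is stochastically increasing (respectively, decreasing) in the first component.
\end{theorem}

\begin{proof}
The ``if'' part follows from \eqref{eq:key}, the cases $u = 0$ and $u = 1$ being trivial.
Conversely, let $0 \leq a < b \leq 1$ and $u = (1-\theta)a + \theta b$ with $\theta \in [0,1]$.
Take $D = \Pi_F$ for $F = [0,a] \cup [b,1]$.
By \eqref{eq:interpolation}, we have $\partial_2 D(u,\cdot) = (1-\theta) \ind{[0,a]} + \theta \ind{[0,b]}$ almost everywhere, and therefore
\begin{equation*}
	(D*C)(u,v) = (1-\theta)\, C(a,v) + \theta\, C(b,v) ~.
\end{equation*}
For these $D$, the assumed inequality is the definition of concavity (convexity) of $C(\cdot,v)$.
\end{proof}

\section{Stochastically monotone idempotents} \label{sec:idempotents}

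We can now prove the classification.

\begin{theorem}[Siburg and Strothmann] \label{thm:main}
The stochastically monotone idempotent copulas are exactly the ordinal sums of $\Pi$.
More precisely, every such copula $C$ equals $\Pi_{F_C}$.
\end{theorem}

\begin{proof}
Let $C$ be idempotent and stochastically increasing or decreasing in the first component.
Each section $C(\cdot,v)$ agrees with $\min(\cdot,v)$ on $F_C$ by \eqref{eq:fixed}, and it is affine on the closure of each gap of $F_C$ by Lemma~\ref{lem:key} with $D = C$.
By \eqref{eq:interpolation}, this means that $C = \Pi_{F_C}$.
If $C$ is monotone in the second component instead, we apply this to $C^\top$, which is idempotent because $C^\top * C^\top = (C*C)^\top$.
We obtain $C^\top = \Pi_{F_C}$, and hence again $C = \Pi_{F_C}$.

Conversely, let $C = \Pi_F$ and fix $v$.
Write $v = (1-\theta)a + \theta b$ with $\theta \in [0,1]$, where $(a,b)$ is the gap containing $v$, or $a = b = v$ if $v \in F$.
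Since $\Pi_F$ is symmetric, its definition and \eqref{eq:interpolation} give
\begin{equation*}
	C(t,v) = (1-\theta) \min(t,a) + \theta \min(t,b) \qquad \text{for all } t \in [0,1] ~.
\end{equation*}
This function of $t$ is concave, so $C$ is stochastically increasing.
Its derivative is $(1-\theta) \ind{[0,a]} + \theta \ind{[0,b]}$ almost everywhere.
As $a, b \in F$, it follows that
\begin{equation*}
	(C*C)(u,v) = (1-\theta)\, C(u,a) + \theta\, C(u,b) = (1-\theta) \min(u,a) + \theta \min(u,b) = C(u,v) ~. \qedhere
\end{equation*}
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:key} considers one section at a time.
Hence an idempotent copula $C$ is already an ordinal sum of $\Pi$ if each section $C(\cdot,v)$ is concave or convex, where the alternative may depend on $v$.
\end{remark}

We close with the powers $C^{*1} = C$ and $C^{*(n+1)} = C * C^{*n}$ of a stochastically increasing copula.
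By Proposition~5.8 of \cite{Siburg.2021}, they converge to some ordinal sum of $\Pi$.
We follow their monotonicity argument for the existence of the limit, and then use Lemma~\ref{lem:key} to determine it.

\begin{proposition} \label{prop:powers}
If the copula $C$ is stochastically increasing in the first component, then $C^{*n}$ decreases pointwise to $\Pi_{F_C}$.
\end{proposition}

\begin{proof}
Suppose that $\partial_1 C^{*n}(\cdot,v)$ agrees almost everywhere with a decreasing function $h \colon (0,1) \to [0,1]$.
The set $\{h > y\}$ is empty or an interval with left endpoint $0$; let $s(y)$ be its length.
By Fubini's theorem,
\begin{equation*}
	C^{*(n+1)}(u,v) = \int_0^1 \int_0^{s(y)} \partial_2 C(u,t) \dd t \dd y = \int_0^1 C\bigl(u, s(y)\bigr) \dd y ~,
\end{equation*}
which is concave in $u$.
By induction, all powers are stochastically increasing in the first component.
Theorem~\ref{thm:order} shows that they decrease to a limit $L$, which is again a copula with concave sections $L(\cdot,v)$.

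The derivative of a concave function lies between its right and left difference quotients.
Hence $\partial_1 C^{*n}(t,v) \to \partial_1 L(t,v)$ at every $t \in (0,1)$ where all these derivatives exist, and dominated convergence gives $C * L = L$.
By Lemma~\ref{lem:key}, each section $L(\cdot,v)$ is affine on the closure of each gap of $F_C$.
For $u \in F_C$, equation \eqref{eq:fixed} gives $\partial_2 C(u,\cdot) = \ind{[0,u]}$ almost everywhere.
Thus $C^{*(n+1)}(u,v) = C^{*n}(u,v)$ for all $n$, and so $L(u,v) = C(u,v) = \min(u,v)$.
By \eqref{eq:interpolation}, we conclude that $L = \Pi_{F_C}$.
\end{proof}

\end{document}
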